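# Normal Part of HiPPO Matrix via Two Triangular Determinants: Short Proofs of Eigenvalue Asymptotics and Explicit Solution Formula

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagonal state space models are often initialized with the eigenvalues of the normal part of the $N\times N$ HiPPO matrix. Takabatake and Yaguchi used a continuous limit of this matrix to prove that the $n$-th largest imaginary part is $\frac{N^2}{(2n-1)\pi}-\frac{(2n-1)\pi}{6}+o(1)$. In this paper, we prove their theorem in less than a page, using two triangular determinants and elementary estimates for the arctangent. The argument also gives an error bound that is uniform in $n$. In addition, we give a short derivation of their explicit solution formula.

## 1. Introduction

Among deep learning architectures for time series, State Space Models (SSMs) process a sequence by feeding it to a linear differential equation. The Linear State Space Layer (LSSL) (Gu et al., 2021) and S4 (Gu et al., 2022b) initialize this equation with the HiPPO matrix (Gu et al., 2020). Their diagonal variants (Gupta et al., 2022; Gu et al., 2022a) use the eigenvalues of its normal part instead.

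Gu et al. (2022a) conjectured the asymptotic behavior of these eigenvalues from numerical evidence. Takabatake & Yaguchi (2026), cited below as [TY], proved a two-term asymptotic formula and corrected the sign of the conjectured constant. They obtain the leading term by comparing the matrix with an integral operator on $L^2$. They then obtain the constant term by solving a recurrence for the eigenvectors.

Our proof needs neither the operator nor the eigenvectors. Adding a certain rank-one matrix to the normal part makes it triangular, and so does subtracting the same matrix. The characteristic polynomial is therefore the average of two explicit products. This leads to a single scalar equation, from which both terms can be read off.

**Contributions** In this paper,

- we give a short, self-contained proof of the main theorem of [TY], the two-term eigenvalue formula (Theorem 5.2; the whole proof is in Appendices A and B).

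As supplements, we show

- that its error term is $O(n^3/N^2)$, uniformly in $n$;
- that the explicit solution formulas of [TY] follow from one integration identity.

## 2. Background

### 2.1. LSSL and Its Convolution Kernel

Let $A$ be a bounded operator on a Hilbert space, $B$ a vector, and $C$ a bounded linear functional. For a continuous scalar input $v$, consider

$$h'(t)=Ah(t)+Bv(t),\qquad h(0)=0,\qquad y(t)=Ch(t).$$

Differentiating $e^{-tA}h(t)$ shows that there is a unique solution, with output

$$y(t)=\int_0^t k(t-s)v(s)\,ds,\qquad k(t)=Ce^{tA}B. \tag{1}$$

The function $k$ is called the convolution kernel.

### 2.2. HiPPO Matrix and Its Normal Part

Matrix indices run over $0,\dots,N-1$. We write

$$a_k=k+\tfrac12,\qquad p_k=\sqrt{a_k},\qquad p=(p_0,\dots,p_{N-1})^\top .$$

**Definition 2.1.** *The skew-symmetric part, the normal part, and the HiPPO matrix itself are*

$$A^{\rm skew}_{jk}=-p_jp_k\operatorname{sign}(j-k),\qquad A^{\rm normal}=A^{\rm skew}-\tfrac12I,\qquad A^{\rm hippo}=A^{\rm normal}-pp^\top .$$

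The only properties of the weights $a_k$ that the main proof uses are

$$0<a_k<N,\qquad \sum_k a_k=\frac{N^2}{2},\qquad \sum_k a_k^3=\frac{N^4}{4}-\frac{N^2}{8}. \tag{2}$$

### 2.3. Eigenvalues of Normal Part

The eigenvalues of $A^{\rm normal}$ and $A^{\rm skew}$ have the same imaginary parts. Let $\tau_1^{(N)}\ge\tau_2^{(N)}\ge\cdots$ be the positive ones, listed with multiplicity.

**Conjecture 2.2** (Gu et al., 2022a, Conjecture 5). *The difference $\tau_1^{(N)}-N^2/\pi$ tends to a constant $c\approx0.5236$. For fixed $N$, the numbers $\tau_n^{(N)}$ scale like $1/n$.*

As shown in [TY], the correct constant is $-\pi/6$.

### 2.4. Separable Volterra Integral Operator

For $\varphi,\psi\in L^2=L^2([0,N],\mathbb C)$, put

$$\mathcal K_{\varphi,\psi}[f](x)=\varphi(x)\int_0^x\psi(\xi)f(\xi)\,d\xi .$$

This operator is bounded by the Cauchy–Schwarz inequality.

**Definition 2.3** ([TY]). *Given $\varphi,\psi,\chi,c\in L^2$ and $\omega\in\mathbb R$, the LSSL with parametric CHIP has*

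$$A=\mathcal K_{\varphi,\psi}+\omega\mathcal I,\qquad B=\chi,\qquad Cf=\int_0^Nc(x)f(x)\,dx.$$

*The Continuized-HiPPO (CHIP) Operator is the case $\chi(x)=\sqrt{2x+1}$, $\varphi=i\chi$, $\psi=i\overline\chi$, $\omega=-\frac12$.*

These operators are needed only for Section 6.

## 3. Related Work

The closest earlier work comes from three areas: the spectral analysis of SSMs, structured determinants, and Volterra operators.

### 3.1. Spectral Analysis of Diagonal State Space Models

The only earlier proof of Theorem 5.2 known to us is that of [TY]. The arctangent equation (4) below is their Lemma F.1, and the idea of expanding it to third order is also theirs. We give a different proof of that equation.

Yu et al. (2023, Lemma 1) computed the difference between the transfer functions of S4 and its diagonal variant, using the Woodbury identity and Cramer's rule. After clearing fractions and shifting the variable by $\frac12$, their denominator is a constant multiple of the polynomial (3), so that polynomial is implicit in their work. They also place the last spike of the diagonal transfer function at a frequency of order $N^2$.

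### 3.2. Structured Determinants and Arctangent Equations

Up to scaling rows and columns, (3) is a case of the classical determinant with one constant above the diagonal and another below it (Putnam Competition, 1978, Problem A2). Evaluating such a determinant by interpolating between two triangular matrices is a standard device; see, for example, Sahoo (2026, Lemma 2.2).

With equal weights, (3) is the characteristic polynomial of the skew-adjacency matrix of a transitive tournament; see Guo & Mohar (2015, Theorem 10.5) for the Hermitian form. For a related family of matrices from optimal control, Peters & Vargas (2018) write the characteristic polynomial as the real part of a product and deduce a monotone arctangent equation. We pass from (3) to (4) in the same way.

### 3.3. Volterra Operators and Explicit Kernels

The formulas in Section 6 are due to [TY], as is the approach of summing the exponential series. Their Lemma 6.5 is a weighted form of Cauchy's formula for repeated integration, which they prove by symmetrizing an integral over a simplex. We use the usual induction for Cauchy's formula.

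## 4. Characteristic Polynomial of the Skew-Symmetric Part

### 4.1. Average of Two Triangular Determinants

Both matrices $A^{\rm skew}\pm pp^\top$ are triangular, and this determines the characteristic polynomial.

**Lemma 4.1.** *For every $z\in\mathbb C$,*

$$\det(zI-A^{\rm skew})=\frac12\prod_k(z+a_k)+\frac12\prod_k(z-a_k). \tag{3}$$

*Proof.* See Appendix A.

### 4.2. Equation for the Eigenvalues

On the imaginary axis, the two products have equal modulus, so only their arguments matter. From now on, let $\kappa_n=(2n-1)\pi$.

**Lemma 4.2.** *The matrix $A^{\rm skew}$ has exactly $\lfloor N/2\rfloor$ eigenvalues with positive imaginary part, all simple and purely imaginary. For $1\le n\le\lfloor N/2\rfloor$, the number $\tau_n^{(N)}$ is the unique $\tau>0$ such that*

$$2\sum_k\arctan\frac{a_k}{\tau}=\kappa_n . \tag{4}$$

*Proof.* See Appendix A.

## 5. Analysis of Eigenvalues

### 5.1. Leading-Order Analysis

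First-order bounds on the arctangent in (4) locate every eigenvalue to within $N$.

**Theorem 5.1.** *For all $N\ge2$ and $1\le n\le\lfloor N/2\rfloor$,*

$$\frac{N^2}{\kappa_n}-N<\tau_n^{(N)}<\frac{N^2}{\kappa_n}. \tag{5}$$

*In particular, $\tau_n^{(N)}\sim N^2/\kappa_n$ for fixed $n$ as $N\to\infty$.*

*Proof.* See Appendix B.

The last assertion is Theorem 5.4 of [TY].

### 5.2. Sharp Asymptotic Analysis

Keeping the cubic term of the arctangent gives the main theorem.

**Theorem 5.2** ([TY], Theorem 5.5). *For every fixed $n\ge1$, as $N\to\infty$,*

$$\tau_n^{(N)}=\frac{N^2}{(2n-1)\pi}-\frac{(2n-1)\pi}{6}+o(1).$$

*Proof.* See Appendix B.

The same expansion allows $n$ to vary with $N$.

**Corollary 5.3.** *With an absolute implied constant, for all $1\le n\le\lfloor N/2\rfloor$,*

$$\tau_n^{(N)}=\frac{N^2}{\kappa_n}-\frac{\kappa_n}{6}+O\!\left(\frac{n^3}{N^2}\right).$$

*Proof.* See Appendix C.

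**Remark 5.4.** Theorem 5.1 makes the second half of Conjecture 2.2 precise at finite $N$. Whenever $\kappa_n\le N/2$, it places $\tau_n^{(N)}$ between $N^2/(2\kappa_n)$ and $N^2/\kappa_n$.

Some restriction on $n$ is necessary. For even $N$ and $n=N/2$, equation (4) is equivalent to $\sum_k\arctan(\tau/a_k)=\pi/2$. This sum increases with $\tau$, and for each fixed $\tau>0$ it diverges as $N\to\infty$. Hence $\tau_{N/2}^{(N)}\to0$, whereas $N^2/n=2N$.

## 6. An Explicit Representation of LSSL

Define

$$M(\xi,x)=\int_\xi^x\varphi(s)\psi(s)\,ds,\qquad E(z)=\sum_{j\ge0}\frac{z^j}{(j!)^2}.$$

By the power series of the Bessel functions, $E(-z)=J_0(2\sqrt z)$ and $E'(z)=I_1(2\sqrt z)/\sqrt z$.

### 6.1. Explicit Solution by Parametric CHIP

**Theorem 6.1** ([TY], Theorem 6.4). *The LSSL of Definition 2.3 has the kernel*

$$k(t)=e^{\omega t}\int_0^Nc(x)\left(\chi(x)+t\varphi(x)\int_0^x\psi(\xi)\chi(\xi)\,E'\big(tM(\xi,x)\big)\,d\xi\right)dx .$$

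*Proof.* See Appendix D.

### 6.2. Explicit Solution by CHIP Operator

**Theorem 6.2** ([TY], Theorems 6.6 and 6.1). *If $\varphi=i\chi$ and $\psi=i\overline\chi$, then*

$$k(t)=e^{\omega t}\int_0^Nc(x)\chi(x)\,J_0\!\left(2\sqrt{t\int_0^x|\chi(s)|^2\,ds}\right)dx .$$

*In particular, for the CHIP Operator and any continuous input $v$,*

$$y(t)=\int_0^t\!\int_0^Nc(x)\,e^{-(t-s)/2}\sqrt{2x+1}\,J_0\!\left(2\sqrt{(t-s)(x^2+x)}\right)v(s)\,dx\,ds .$$

*Proof.* See Appendix D.

## 7. Comparison with the Original Proof

The original proof of Theorem 5.2 occupies Appendices E and F of [TY], equations (60)–(161). The table shows what replaces each step.

| Step | [TY] | This paper |
|---|---|---|
| Equation (4) | Solve an eigenvector recurrence, substitute back, telescope, and track arguments modulo $2\pi$ | Average two triangular determinants and take polar forms |
| Leading term | Embed the matrix in $L^2$, estimate a Hilbert–Schmidt norm, solve an integral eigenvalue problem, and apply Weyl's inequality | Apply $\frac{x}{1+x}<\arctan x<x$ to (4) |
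| Constant term | Expand (4), expand $1/\tau$ about its leading term, and rearrange a quadratic relation | Multiply (4) by $\tau$ and expand once |

The largest saving is in the second row. Equation (4) already determines the leading term, so the continuous limit can be removed from the proof altogether.

## 8. Conclusion

We proved the two-term eigenvalue formula for the normal part of the HiPPO matrix using only determinants and one-variable calculus, and obtained a uniform error bound. We also shortened the derivation of the explicit kernels. The proofs of Lemmas 4.1 and 4.2 work for arbitrary positive weights $a_k$, so they may be useful for other initializations with the same sign pattern.

## References

Gu, A., Dao, T., Ermon, S., Rudra, A., and Ré, C. HiPPO: Recurrent memory with optimal polynomial projections. *NeurIPS*, 2020.

Gu, A., Johnson, I., Goel, K., Saab, K., Dao, T., Rudra, A., and Ré, C. Combining recurrent, convolutional, and continuous-time models with linear state-space layers. *NeurIPS*, 2021.

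Gu, A., Gupta, A., Goel, K., and Ré, C. On the parameterization and initialization of diagonal state space models. *NeurIPS*, 2022a. arXiv:2206.11893.

Gu, A., Goel, K., and Ré, C. Efficiently modeling long sequences with structured state spaces. *ICLR*, 2022b. arXiv:2111.00396.

Guo, K. and Mohar, B. Hermitian adjacency matrix of digraphs and mixed graphs. arXiv:1505.01321, 2015.

Gupta, A., Gu, A., and Berant, J. Diagonal state spaces are as effective as structured state spaces. *NeurIPS*, 2022.

Peters, A. A. and Vargas, F. J. On the eigenvalues of a class of matrices with displacement structure arising in optimal control. arXiv:1808.10730, 2018.

Putnam Competition. The 39th William Lowell Putnam Mathematical Competition, Problem A2, 1978.

Sahoo, G. Hermitian spectra and determinants of tournaments. arXiv:2612.48747, 2026.

[TY] Takabatake, A. and Yaguchi, T. State space model with continuous limit of HiPPO matrix: Eigenvalue analysis and explicit solution formula. *ICML*, PMLR 306, 2026.

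Yu, A., Nigmetov, A., Morozov, D., Mahoney, M. W., and Erichson, N. B. Robustifying state-space models for long sequences via approximate diagonalization. arXiv:2310.01698, 2023.

## A. Proof of Lemma 4.1 and Lemma 4.2

*Proof of Lemma 4.1.* Let $d(s)=\det(zI-A^{\rm skew}+s\,pp^\top)$. In the multilinear expansion by columns, any term that takes two columns from $s\,pp^\top$ vanishes. Hence $d$ is affine in $s$, and $d(0)=\frac12d(1)+\frac12d(-1)$.

The off-diagonal entries of the matrix are $p_jp_k(\operatorname{sign}(j-k)+s)$. For $s=\pm1$ it is therefore triangular, with diagonal entries $z\pm a_k$. Thus $d(\pm1)=\prod_k(z\pm a_k)$. $\square$

*Proof of Lemma 4.2.* For $\tau>0$, let $\Phi(\tau)=\sum_k\arctan(a_k/\tau)$. Since $i\tau\pm a_k=i\sqrt{\tau^2+a_k^2}\;e^{\mp i\arctan(a_k/\tau)}$, formula (3) gives

$$\det(i\tau I-A^{\rm skew})=i^N\Big(\prod_k\sqrt{\tau^2+a_k^2}\Big)\cos\Phi(\tau).$$

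The function $\Phi$ is a decreasing bijection from $(0,\infty)$ onto $(0,N\pi/2)$. The zeros of the cosine in that interval are $\kappa_n/2$ for $1\le n\le\lfloor N/2\rfloor$. This gives $\lfloor N/2\rfloor$ distinct eigenvalues $i\Phi^{-1}(\kappa_n/2)$, whose imaginary parts decrease with $n$.

A real $N\times N$ matrix has at most $\lfloor N/2\rfloor$ eigenvalues with positive imaginary part, counted with multiplicity. So there are no others, and each is simple. $\square$

## B. Proof of Theorem 5.1 and Theorem 5.2

Write $\tau=\tau_n^{(N)}$ and $\kappa=\kappa_n$.

*Proof of Theorem 5.1.* Comparing derivatives shows that $\frac{x}{1+x}<\arctan x<x$ for $x>0$. By (4) and (2),

$$\frac{N^2}{\tau+N}<\sum_k\frac{2a_k}{\tau+a_k}<\kappa<\sum_k\frac{2a_k}{\tau}=\frac{N^2}{\tau}.$$

Solving for $\tau$ gives (5). $\square$

*Proof of Theorem 5.2.* For all $x\ge0$, we have $0\le\arctan x-x+x^3/3\le x^5/5$, because the middle expression has derivative $x^4/(1+x^2)$ and vanishes at $0$. Multiplying (4) by $\tau$ and using (2), we obtain

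$$\kappa\tau=N^2-\frac{2N^4-N^2}{12\tau^2}+O\!\left(\frac{N^6}{\tau^4}\right), \tag{6}$$

with an absolute implied constant. For fixed $n$, Theorem 5.1 gives $\tau\sim N^2/\kappa$, so the right-hand side is $N^2-\kappa^2/6+o(1)$. Dividing by $\kappa$ proves the theorem. $\square$

## C. Proof of Corollary 5.3

*Proof.* Keep the notation of Appendix B and put $\varepsilon=\kappa/N$. If $\varepsilon>\frac12$, then (5) gives

$$\left|\tau-\frac{N^2}{\kappa}+\frac\kappa6\right|\le N+\frac\kappa6<3\kappa<\frac{12\kappa^3}{N^2}.$$

If $\varepsilon\le\frac12$, then $r=\kappa\tau/N^2$ lies in $(\frac12,1)$ by (5). Dividing (6) by $N^2$ and using $1/N<\varepsilon$, we get

$$r=1-\frac{\varepsilon^2}{6r^2}+O(\varepsilon^4).$$

Thus $r=1+O(\varepsilon^2)$, and substituting this back gives $r=1-\varepsilon^2/6+O(\varepsilon^4)$. Multiplying by $N^2/\kappa$ yields $\tau=N^2/\kappa-\kappa/6+O(\kappa^3/N^2)$.

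In both cases the claim follows from $\kappa<2\pi n$. $\square$

## D. Proof of Theorem 6.1 and Theorem 6.2

Write $\mathcal K=\mathcal K_{\varphi,\psi}$. By (1), $k(t)=e^{\omega t}\int_0^Nc(x)\,e^{t\mathcal K}[\chi](x)\,dx$, so it suffices to compute $e^{t\mathcal K}[\chi]$. Since $\varphi\psi\in L^1$, the function $M(\xi,\cdot)$ is absolutely continuous, with derivative $\varphi\psi$ almost everywhere. Hence, for $j\ge0$,

$$\int_\xi^x\varphi(s)\psi(s)\frac{M(\xi,s)^j}{j!}\,ds=\frac{M(\xi,x)^{j+1}}{(j+1)!}. \tag{7}$$

Moreover, $|M|\le\|\varphi\|_2\|\psi\|_2$ and $\psi\chi\in L^1$. These facts justify the interchanges of sums and integrals below.

*Proof of Theorem 6.1.* We claim that

$$\mathcal K^{j+1}[\chi](x)=\varphi(x)\int_0^x\psi(\xi)\chi(\xi)\frac{M(\xi,x)^j}{j!}\,d\xi .$$

For $j=0$ this is the definition of $\mathcal K$. To pass from $j$ to $j+1$, apply $\mathcal K$, exchange the two integrals, and use (7).

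Now multiply by $t^{j+1}/(j+1)!$, sum over $j\ge0$, and add $\chi$. Since $E'(z)=\sum_{j\ge0} z^j/(j!\,(j+1)!)$, the result is

$$e^{t\mathcal K}[\chi](x)=\chi(x)+t\varphi(x)\int_0^x\psi(\xi)\chi(\xi)\,E'\big(tM(\xi,x)\big)\,d\xi. \qquad\square$$

*Proof of Theorem 6.2.* Here $\varphi\psi=-|\chi|^2$, and $\mathcal K[\chi f](x)=\chi(x)\int_0^x\varphi\psi f$ for bounded $f$. Induction using (7) with $\xi=0$ gives $\mathcal K^j[\chi](x)=\chi(x)M(0,x)^j/j!$. Therefore

$$e^{t\mathcal K}[\chi](x)=\chi(x)\,E\big(tM(0,x)\big)=\chi(x)\,J_0\!\left(2\sqrt{t\int_0^x|\chi(s)|^2\,ds}\right).$$

For the CHIP Operator, the inner integral is $x^2+x$ and $\omega=-\frac12$. Substituting the kernel into (1) gives the formula for $y$. $\square$
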